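# Group selection with heavy-tailed errors on an arbitrary design: error exponents to within four moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear models with an arbitrary fixed design and independent centred errors whose $r$th moments obey a known bound, $r>4$. The minimax error of choosing between two models is bounded on both sides by one explicit measure of separation. Up to a constant factor in the signal and an additive term for the tested dimension, the error exponent lies between $s$ and $r$ times this separation, for any $s<r-4$ and any number of nuisance parameters. The number four cannot be reduced. For groups of size $O(\log p)$, we obtain conditions, matching up to constants on every design, for selecting among $p$ groups so that $k$ or more mistakes have probability at most $p^{-k}$.

**Keywords:** Group selection; Heavy tails; Fixed design; Oracle property; Nuisance parameters

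## 1. Introduction

Penalized least squares is the standard tool for selecting variables. The LASSO (Tibshirani, 1996) and the SCAD (Fan and Li, 2001) were extended to grouped predictors by Yuan and Lin (2006) and Wang et al. (2007). A central goal is the oracle property: the estimator should coincide with least squares on the true model.

When the errors have only $r$ moments, the guarantees for these methods allow polynomially many predictors. Zhao and Yu (2006) and Kim et al. (2008) proved such results for the LASSO and the SCAD. Guo et al. (2015) treated $p$ groups of bounded size on a fixed design. Their proof shows that the oracle estimator is a local group SCAD minimizer when $p/(\sqrt n\lambda)^r\to0$, where $r$ is even and the tuning parameter $\lambda$ is small compared with the signal. This leaves a basic question open. For the design at hand, how many groups can any method handle, and with what error probability?

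Several lines of work give partial answers. Catoni (2012) and Lugosi and Mendelson (2019) estimated means with Gaussian accuracy under finite variance. Sun et al. (2020), Hermann and Holzmann (2020) and Li and Neykov (2026) studied heavy-tailed regression with random designs or designs without influential rows. Gao and Stoev (2020) studied exact selection in the sequence model. For arbitrary designs, He et al. (1990) related tail behaviour to the breakdown point, in the limit where the design is fixed and the deviation grows. The robust tests of Birgé (2006) also allow arbitrary designs, but the resulting bounds involve the dimension of the whole model.

Bounds that do not involve this dimension are known for Gaussian errors (Donoho, 1994) and for certain convex families of laws (Juditsky and Nemirovski, 2009). There, Le Cam's two-point lower bound is essentially attained. A moment condition around an unknown mean does not define a convex family, and two-point bounds are not always attainable (see Compton and Valiant, 2025, for location problems).

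In this paper, we show that for independent centred errors with a known moment bound, nuisance parameters cost four moments. On every design, $r>4$ moments suffice to attain the two-point exponent for any $s<r-4$ moments, up to a constant factor in the signal and a term for the tested dimension (Theorem 1). This is false for $s>r-4$, and for $r\le4$ no fixed fraction of the two-point exponent is attainable on all designs (Theorem 2). We then derive upper and lower bounds for group selection with no eigenvalue or leverage condition (Theorem 3). We also obtain an estimator of a single contrast whose running time is polynomial in the size of the design and the inverse error probability (Theorem 4).

## 2. The procedure and its theoretical properties

We consider the model

$$Y=\mu+\epsilon,\qquad \mu=X\beta=\sum_{j=1}^pX_j\beta_j,$$

where $Y\in\mathbb R^n$ and each $X_j$ is a fixed matrix with at most $d$ columns. We impose one regularity condition.

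**(A)** The $\epsilon_i$ are independent, $E\epsilon_i=0$ and $E|\epsilon_i|^r\le\sigma^r$, where $r$ and $\sigma$ are known.

The errors need not be symmetric or identically distributed. Nothing is assumed about $X$. In all proofs we take $\sigma=1$.

Let $\phi(x)=\frac12\log(1+x^2)$. For $u\in\mathbb R^n$, define

$$\Psi(u)=\min_{I\subset\{1,\dots,n\}}\max\Big\{\sum_{i\in I}\phi(u_i),\ \sum_{i\notin I}\phi(u_i)\Big\}.$$

Two means that differ by $u$ are confused when the noise under one explains the rows in $I$ and the noise under the other explains the rest. Note that $\frac12\sum_i\phi(u_i)\le\Psi(u)\le\sum_i\phi(u_i)$, and that $\Psi(xu)$ is nondecreasing in $x>0$.

Except in Theorem 2, we fix $r>4$ and $0<s<r-4$. The constants $K,C,C_0,C_1$ depend only on $r$ and $s$. We write $\|\cdot\|$ for the Euclidean norm.

### 2.1. A confidence set

Let $V_0\subset V$ be subspaces of $\mathbb R^n$ with $m=\dim V-\dim V_0\ge1$. The mean lies in $V$, and $V_0$ is the nuisance space. Fix an integer $L\ge m$. Choose $2<\alpha<\gamma$ such that $s_0=r-2\gamma>s$.

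A *scale* is a vector $c\in\{1,2,4,\dots\}^n$. Write $|c|=\prod_ic_i$. Products and quotients of vectors are taken coordinatewise. Let the $m$ columns of $U_c$ be an orthonormal basis of the orthogonal complement of $\{v/c:v\in V_0\}$ in $\{v/c:v\in V\}$. Then

$$\|U_c^{\mathrm T}(v/c)\|=\min_{v_0\in V_0}\|(v-v_0)/c\|,\qquad v\in V.\tag{1}$$

For a set $A$ of rows, put

$$H_c(A)=\max_{\|g\|=1}\prod_{i\in A}|(U_cg)_i|.$$

The first lemma shows that few sets of rows can be jointly influential.

**Lemma 1.** *For every scale $c$ and $1\le k\le L$,*

$$\sum_{\#A=k}H_c(A)^\alpha\le\big(2e^2Lk^{-1-\alpha/2}\big)^k.$$

**Proof.** Consider the homogeneous polynomials of degree $k$ on the unit sphere of $\mathbb R^m$, with the uniform probability measure. They form a space of dimension $N\le\binom{m+k-1}{k}\le(2L)^k/k!$. This space is orthogonally invariant, so the squares of an orthonormal basis sum to the constant $N$. By the Cauchy–Schwarz inequality, every member $F$ satisfies the classical bound $\max F^2\le N\int F^2$.

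Apply this bound to $F_A(g)=\prod_{i\in A}(U_cg)_i$. Since $\|U_cg\|=1$, we have $\sum_AF_A(g)^2\le1/k!$. Hence

$$\sum_AH_c(A)^2\le(2L)^k/(k!)^2\le(2e^2L/k^2)^k.$$

The arithmetic–geometric mean inequality gives $H_c(A)\le k^{-k/2}$. Multiplying by $k^{-(\alpha-2)k/2}$ completes the proof. ∎

Put $x_k=KL^{1/\alpha}k^{-1/2-1/\alpha}$. Then

$$x_L=\frac K{\sqrt L},\qquad \sum_{k\le L}x_k\le\frac{2\alpha K}{\alpha-2}\sqrt L.\tag{2}$$

A *move* from $c$ is a pair $(A,f)$ such that $1\le k=\#A\le L$, the scale $f$ equals 1 outside $A$, and

$$|f|\,H_c(A)\ge(x_k/2)^k.$$

The move replaces $c$ by $cf$, and so downweights some rows.

Write $|f|^{-\gamma}=|f|^{-\alpha}|f|^{\alpha-\gamma}$. Bound the first factor by the definition of a move and sum the second over $f$. For $K$ large enough, Lemma 1 gives

$$\sum_{\text{moves from }c}|f|^{-\gamma}\le\sum_{k\ge1}\Big(\frac{2e^2(2/K)^\alpha}{1-2^{\alpha-\gamma}}\Big)^k\le\frac18.\tag{3}$$

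We fix such a $K$. In particular, every move has $|f|\ge2$.

We now define a game between two players.

1. The players hold scales $c'$ and $c''$, both initially $(1,\dots,1)$. The current scale is $c=\max(c',c'')$.
2. In each round the first player moves or passes, and then the second does.
3. A player who makes the move $(A,f)$ sets the $i$th entry of his own scale to $c_if_i$ wherever $f_i>1$.
4. A move is allowed only if the product of the entries of his own scale stays at most $B=e^{L/s_0}$.
5. The game ends after a round in which both players pass.

A *history* is a finite sequence of moves, each labelled by a player, with rule 4 ignored. If $c$ denotes the scale that a history produces, (3) gives

$$\sum_{\text{nonempty histories}}|c|^{-\gamma}\le\sum_{j\ge1}(2/8)^j=\frac13.\tag{4}$$

In the game $|c|\le|c'||c''|\le B^2$, so at most $2B^{2\gamma}=e^{O(L)}$ histories can occur. Let $\mathcal S$ be the set of scales that can occur. It does not depend on $Y$.

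Define $\mathcal C(Y)$ as the set of $\xi\in V$ for which each of the two players has a strategy forcing the final scale to satisfy

$$\|U_c^{\mathrm T}((Y-\xi)/c)\|\le C_1\sqrt L.\tag{5}$$

Since the game is finite, the set $\{(Y,\xi):\xi\in\mathcal C(Y)\}$ is closed.

**Lemma 2.** *There are constants $C_1$ and $C$ with the following properties.*

*(a) Under (A), $\Pr(\mu\in\mathcal C(Y))\ge1-e^{-L}$ for every $\mu\in V$.*

*(b) If $c\in\mathcal S$ and $\|u/c\|\le2C_1\sqrt L$, then $\Psi(u/C)\le L/s$.*

*(c) If $\xi,\xi'\in\mathcal C(Y)$, then $\Psi((\xi-\xi'-v_0)/C)\le L/s$ for some $v_0\in V_0$.*

**Proof.** For (a), we show that a player who knows $\epsilon$ can force (5) with $\xi=\mu$. The counting of histories is in the spirit of the container method (Kleitman and Winston, 1982). The truncation step is standard in robust mean estimation.

Call a move from $c$ *justified* if $|\epsilon_i|\ge c_if_i$ wherever $f_i>1$. The honest strategy makes a justified move whenever one exists, and passes otherwise.

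We first check that this strategy obeys rule 4. Suppose it does not. After relabelling the players if necessary, there is a history with $|c'|>B\ge|c''|$ in which all moves of the first player are justified. For a fixed history, this requires $|\epsilon_i|\ge c_i'$ wherever $c_i'>1$. By independence and Markov's inequality, the probability is at most

$$|c'|^{-r}=(|c'||c''|)^{-\gamma}|c'|^{\gamma-r}|c''|^{\gamma}\le|c|^{-\gamma}B^{2\gamma-r}=|c|^{-\gamma}e^{-L}.$$

By (4), outside an event of probability at most $e^{-L}/3$, the honest strategy is allowed in both roles and against every opponent.

When one player is honest, the game ends at a scale $c$ with no justified move. Fix a unit vector $g$, and put $z=U_cg$ and $W_i=z_i\epsilon_i/c_i$. We claim that, for each $k\le L$, fewer than $k$ rows have $|W_i|\ge x_k$.

Otherwise, let $A$ consist of $k$ such rows. For $i\in A$, let $f_i$ be the largest power of two not exceeding $\max(1,|\epsilon_i|/c_i)$. Then $f_i|z_i|\ge x_k/2$ on $A$, so $(A,f)$ is a justified move. This proves the claim. If $\psi$ denotes clipping to $[-x_L,x_L]$, it follows that

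$$g^{\mathrm T}U_c^{\mathrm T}(\epsilon/c)=\sum_iW_i\le\sum_i\psi(W_i)+\sum_{k\le L}x_k.\tag{6}$$

For fixed $c$ and $g$, the $W_i$ are independent and centred, and $\sum_iEW_i^2\le1$. Thus $\sum_i|E\psi(W_i)|\le1/x_L$. By Bernstein's inequality, with probability at least $1-e^{-x}$,

$$\sum_i\psi(W_i)\le\frac{\sqrt L}K+\sqrt{2x}+\frac{2Kx}{\sqrt L}.$$

Take a $1/2$-net of the unit sphere with at most $5^m$ points, and let $x=L+\log(2\cdot5^m\#\mathcal S)=O(L)$. Outside an event of probability at most $e^{-L}/2$, the clipped sum is at most $C_0\sqrt L$ for all $c\in\mathcal S$ and all $g$ in the net. The norm of a vector is at most twice its largest inner product with the net. Hence (2) and (6) give (5) for a suitable $C_1$, which proves (a).

For (b), write $c=\max(c',c'')$, $I=\{i:c_i=c_i'\}$ and $w=u/c$. The sums of $\log c_i$ over $I$ and over its complement are both at most $\log B$. Also $\phi(c_iw_i/C)\le\log c_i+w_i^2/(2C^2)$. Therefore

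$$\Psi(u/C)\le L/s_0+2C_1^2L/C^2\le L/s$$

for large $C$.

For (c), play the first player's strategy for $\xi$ against the second player's strategy for $\xi'$. The final scale satisfies (5) for both vectors. The triangle inequality, (1) and (b) give the result. ∎

### 2.2. Choosing between two models

Let $M,M'\subset V$ be nonempty sets that are invariant under translation by $V_0$. Let $R(M,M')$ be the minimax probability of error in deciding between $\mu\in M$ and $\mu\in M'$. The worst case is taken over the mean and over all error laws satisfying (A). Put

$$D(x)=\inf_{\mu\in M,\ \mu'\in M'}\Psi\big(x(\mu-\mu')/\sigma\big).$$

**Theorem 1.** *Let $r>4$ and $0<s<r-4$. There is $C=C(r,s)$ such that, for all $n,V_0,V,M,M'$,*

$$\tfrac18\exp\{-rD(C)\}\le R(M,M')\le\exp\{m-sD(1/C)\}.$$

*With $2r+4$ in place of the factor $r$, the lower bound holds for i.i.d. errors with one known law satisfying (A).*

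**Proof.** The upper bound is trivial unless $sD(1/C)>m$. In that case let $L=\lceil sD(1/C)\rceil-1\ge m$. Decide for $M$ exactly when $\mathcal C(Y)$ meets the closure of $M$. Since $L/s<D(1/C)$, Lemma 2(c) shows that $\mathcal C(Y)$ cannot meet both this closure and $M'$. So the decision is correct whenever $\mu\in\mathcal C(Y)$. The error probability is at most $e^{-L}\le\exp\{1-sD(1/C)\}$.

For the lower bound, fix any $\mu,\mu'$ and put $u=\mu'-\mu$. We construct error laws for which every test between these two points has

$$\text{maximal error probability}\ge\tfrac18\exp\{-r\Psi(Cu)\}.\tag{7}$$

Let $I$ attain the minimum in $\Psi(Cu)$. Choose $\rho$ so that $N(0,\rho^2)$ has $r$th absolute moment 1. On rows with $|u_i|<1$, use this Gaussian law under both hypotheses.

On rows $i\in I$ with $|u_i|\ge1$, let $\epsilon_i=0$ under $\mu'$. Under $\mu$, let $\epsilon_i=\pm u_i$ with probability $|u_i|^{-r}/2$ each, and $\epsilon_i=0$ otherwise. On rows $i\notin I$ with $|u_i|\ge1$, exchange the roles of the hypotheses. Call the two resulting laws of $Y$ respectively $P$ and $P'$.

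Let $Q$ be the product law that agrees with $P'$ on $I$ and with $P$ elsewhere. The part of $P$ that is absolutely continuous with respect to $Q$ has density

$$\prod_{i\in I,\,|u_i|\ge1}\frac{|u_i|^{-r}}2\cdot\exp\Big\{-\sum_{i\in I,\,|u_i|<1}\frac{u_i^2}{2\rho^2}-G\Big\},$$

where $G$ is centred Gaussian under $Q$. For large $C$, we have $\log(2|x|^r)\le r\phi(Cx)$ when $|x|\ge1$, and $x^2/(2\rho^2)\le r\phi(Cx)$ when $|x|<1$. So the density is at least $\exp\{-r\Psi(Cu)-G\}$.

The same bound holds for $P'$, with a variable $G'$ independent of $G$. Since $Q(G\le0,G'\le0)\ge1/4$, the two error probabilities sum to at least $\frac14\exp\{-r\Psi(Cu)\}$. This proves (7).

Finally, take i.i.d. errors with density proportional to $(1+x^2/\rho^2)^{-(r+2)/2}$, where $\rho$ is now chosen so that this law satisfies (A). By Jensen's inequality and symmetry, a shift by $u_i$ has Kullback–Leibler divergence

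$$\frac{r+2}2E\log\frac{\rho^2+(\epsilon_i-u_i)^2}{\rho^2+\epsilon_i^2}\le(r+2)\phi(u_i/\rho).$$

The total divergence is at most $(2r+4)\Psi(u/\rho)$. The maximal error of any test is at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2), which gives the last assertion. ∎

**Remark 1.** Neither $n$ nor $\dim V_0$ enters the constants. The factor $r$ is attained with a single observation: for $M=\{0\}$ and $M'=\{u\}$, Markov's inequality gives $R\le(2\sigma/|u|)^r$. The next theorem shows that the other end of the range is also sharp.

**Theorem 2.** *Let $r\ge2$, $s>\max(r-4,0)$ and $C\ge1$. There is a sequence of problems with $m=1$ and $D(1/C)\to\infty$ such that*

$$R(M,M')\ge\exp\{-sD(1/C)\}.$$

*In each problem the errors can be taken i.i.d. with a known symmetric law satisfying (A).*

**Proof.** Condition (A) for $r=4$ implies (A) for smaller $r$, so we may assume $r\ge4$. Fix $\kappa\in(0,1)$ and an even integer $h$ with

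$$r-4+2\kappa+4/h<s.$$

Let $T\to\infty$ and $N=\lfloor T^{2-\kappa}\rfloor$. Index the rows by the non-root vertices of the $N$-ary tree of depth $h$. Let $V$ consist of the vectors whose value at each non-leaf row is the sum of the values at its children. Let $\theta(v)$ be the sum over the children of the root. Take

$$M=V_0=\{v\in V:\theta(v)=0\},\qquad M'=\{v\in V:\theta(v)=T\}.$$

We first bound the separation. Suppose that $u\in V$, $|\theta(u)|=T/C$ and $\sum_i\phi(u_i)\le h\log T$. Then $O(\log T)$ entries exceed 1 in modulus, and the others have sum of squares $O(\log T)$. Among any $N$ siblings, the small entries therefore sum to $O(T^{1-\kappa/2}\sqrt{\log T})$. Descending from the root, we find a path whose $j$th entry has modulus at least a constant times $T/(\log T)^j$, for $1\le j\le h$. Consequently,

$$D(1/C)\ge(1-o(1))\frac h2\log T.\tag{8}$$

Now let the errors equal $T$ and $-T$ with probability $\pi=T^{-r}/2$ each, and 0 otherwise. Let $\chi(Y)$ be the probability that a given test chooses $M'$, and let $\eta$ be its maximal error probability. Fix $u_0\in M'$.

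As in the Hunt–Stein argument, average $\chi(y+v)$ over $v$ in growing balls of $V_0$. Pass to a subsequence along which the averages converge at each of the finitely many values of $\epsilon$ and $u_0+\epsilon$. The limit $\bar\chi$ agrees at points that differ by an element of $V_0$, and

$$2\eta\ge E\bar\chi(\epsilon)+E[1-\bar\chi(u_0+\epsilon)].\tag{9}$$

For a path $\Gamma$ from the root to a leaf, let $A_\Gamma$ be the event that the errors along $\Gamma$ are $(T,0,\dots,T,0)$. Let $A'_\Gamma$ be the event that they are $(0,-T,\dots,0,-T)$. The map $\epsilon\mapsto\epsilon-T1_\Gamma$ is a probability-preserving bijection from $A_\Gamma$ to $A'_\Gamma$. Moreover, $T1_\Gamma-u_0\in V_0$.

Let $Z=\sum_\Gamma1_{A_\Gamma}$ and $Z'=\sum_\Gamma1_{A'_\Gamma}$. At most $N^j$ paths differ from $\Gamma$ in exactly their last $j$ vertices. Each needs at least $\lfloor j/2\rfloor$ prescribed nonzero errors on those vertices. Since $N^2\pi\le1$,

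$$E(Z\mid A_\Gamma),\ E(Z'\mid A'_\Gamma)\le1+\sum_{j=1}^hN^j\pi^{\lfloor j/2\rfloor}\le1+hN.$$

Insert $\sum_\Gamma1_{A_\Gamma}/Z\le1$ and $\sum_\Gamma1_{A'_\Gamma}/Z'\le1$, with $0/0=0$, in the two terms of (9). Apply the bijection to the second term and then use Jensen's inequality. We obtain

$$2\eta\ge\sum_\Gamma E\frac{1_{A_\Gamma}}{Z(\epsilon)+Z'(\epsilon-T1_\Gamma)}\ge\frac{N^h\{\pi(1-2\pi)\}^{h/2}}{2+2hN}.$$

Thus $-\log\eta\le(r-4+2\kappa+4/h)\frac h2\log T+O(1)$. Comparing this with (8) completes the proof. ∎

### 2.3. Group selection and estimation

Let $S(\beta)=\{j:\beta_j\ne0\}$. Let $\mathcal B(q,\tau)$ be the set of $\beta$ with at most $q$ nonzero groups, each of norm at least $\tau>0$. Define

$$D_l(\tau)=\inf\big\{\Psi(X(\beta-\beta')/\sigma):\ \beta,\beta'\in\mathcal B(q,\tau),\ \#(S(\beta)\triangle S(\beta'))=l\big\},$$

with $\inf\emptyset=\infty$, and put $D_*(\tau)=\min_{l\ge1}D_l(\tau)/l$. For a selector $\hat S$, let $\mathcal E_k(\hat S)$ be the supremum of $\Pr\{\#(\hat S\triangle S(\beta))\ge k\}$ over $\beta\in\mathcal B(q,\tau)$ and over error laws satisfying (A).

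**Theorem 3.** *Let $r>4$ and $0<s<r-4$. There is $C=C(r,s)$ such that the following hold for every design and all $q,\tau$.*

*(a) One selector satisfies, for all $k\ge1$,*

$$\mathcal E_k(\hat S)\le\sum_{l\ge k}p^l\exp\{dl-sD_l(\tau/C)\}.$$

*(b) Every selector satisfies $\mathcal E_{\lceil l/2\rceil}(\hat S)\ge\frac18\exp\{-rD_l(C\tau)\}$ for all $l\ge1$.*

*(c) Let $t>0$. A selector with $\mathcal E_k(\hat S)\le e^{-tk}$ for all $k\ge1$ exists if*

$$sD_*(\tau/C)\ge t+d+\log(2p),$$

*and does not exist if $2rD_*(C\tau)<t-5$.*

*(d) If $q=p$, then*

$$\tfrac18\exp\{-rD_1(C\tau)\}\le\inf_{\hat S}\mathcal E_1(\hat S)\le p\exp\{d-sD_1(\tau/C)\}.$$

**Proof.** Consider an unordered pair of distinct supports $S,S'$ of size at most $q$, with $\#(S\triangle S')=l$. Let $V$ be spanned by the groups in $S\cup S'$, and $V_0$ by those in $S\cap S'$. Then $m\le dl$. Let

$$M=\{X\beta:\beta\in\mathcal B(q,\tau),\ S(\beta)=S\}+V_0,$$

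and define $M'$ in the same way from $S'$.

Every vector is a difference of two vectors of norm at least $\tau$. Hence every element of $M-M'$ is one of the differences in the definition of $D_l(\tau)$. Theorem 1 gives a test between $S$ and $S'$ with error at most $\exp\{dl-sD_l(\tau/C)\}$. If $m=0$, then $D_l=0$ and this bound is trivial.

We combine the tests as in Birgé (2006). Let $\Lambda(S)$ be the largest value of $\#(S\triangle S')$ over the supports $S'$ that beat $S$, or 0 if there are none. Let $\hat S$ minimize $\Lambda$. If $\hat S$ differs from the true support $S$, one of the two beats the other. Therefore

$$\#(\hat S\triangle S)\le\max\{\Lambda(S),\Lambda(\hat S)\}=\Lambda(S).$$

At most $p^l$ supports lie at distance $l$ from $S$, so a union bound proves (a).

For (b), test $\beta$ against $\beta'$ by choosing the support closer to $\hat S$. A wrong choice implies at least $l/2$ selection mistakes. Now apply (7).

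Under the first condition in (c), the sum in (a) is at most $\sum_{l\ge k}2^{-l}e^{-tl}\le e^{-tk}$. Conversely, if such a selector exists, (b) gives $tl/2\le rD_l(C\tau)+\log8$ for every $l$. Hence $t\le2rD_*(C\tau)+5$.

The lower bound in (d) is (b) with $l=1$. For the upper bound, test each group $j$ by Theorem 1. Take $V$ to be the column space of $X$, let $M=V_0$ be the span of the other groups, and put $M'=\{X_jb:\|b\|\ge\tau\}+V_0$. When $q=p$, all elements of $M-M'$ occur in the definition of $D_1(\tau)$. A union bound over $j$ completes the proof. ∎

**Remark 2.** When $\hat S=S(\beta)$, least squares on $\hat S$ is the oracle estimator. Take $t=\log p$ and $d=O(\log p)$ in (c), with $p$ large. Up to constants, including one in the signal, the requirement $\mathcal E_k\le p^{-k}$ can then be met exactly when $\log p\lesssim D_*(\tau)$. By the last assertion of Theorem 1, this remains true if the errors are known to be i.i.d.

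We next consider an estimable contrast $a^{\mathrm T}\beta$ with $a\ne0$. Define

$$\omega(x)=\max\{|a^{\mathrm T}b|:\Psi(Xb)\le x\}.$$

**Theorem 4.** *Let $r>4$ and $0<s<r-4$. There is $C=C(r,s)$ such that the following hold for every design, every estimable contrast and every integer $L\ge1$.*

*(a) There is an estimator $\hat\theta$ such that, under (A) and for all $\beta$,*

$$\Pr\{|\hat\theta-a^{\mathrm T}\beta|>C\sigma\,\omega(L/s)\}\le e^{-L}.$$

*It needs at most $e^{CL}$ times a polynomial in the size of $X$ arithmetic operations.*

*(b) For every estimator, some $\beta$ and some law satisfying (A) give an error of at least $\sigma\omega(L/r)/(2C)$ with probability at least $e^{-L}/8$.*

**Proof.** Let $V$ be the column space of $X$ and $V_0=\{Xb:a^{\mathrm T}b=0\}$, so that $m=1$. Let $\hat\theta_c$ be the weighted least squares estimate with weights $c_i^{-2}$. Put $v_c=\max\{|a^{\mathrm T}b|:\|(Xb)/c\|\le1\}$. Then

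$$|\hat\theta_c-a^{\mathrm T}\beta|=v_c\,|U_c^{\mathrm T}(\epsilon/c)|.$$

Define $\hat\theta$ as the value of the game in which the first player maximizes the final $\hat\theta_c$ and the second minimizes it. Lemma 2(b) gives $C_1\sqrt L\,v_c\le C\omega(L/s)$ for every $c\in\mathcal S$. If $\mu\in\mathcal C(Y)$, each player can thus force the payoff to within $C\omega(L/s)$ of $a^{\mathrm T}\beta$. So the value lies in the same interval, and Lemma 2(a) gives the probability bound.

The value is found by backward induction over $e^{O(L)}$ positions. It remains to list the allowed moves at a position. They have $|f|\le B$, and hence $H_c(A)\ge(x_k/2)^k/B$. By Lemma 1 and the choice of $K$, there are at most $B^\alpha$ such sets $A$ for each $k$. Since $m=1$, $H_c(A)$ is a product of moduli of entries of $U_c$. After sorting these moduli, depth-first search lists the sets at polynomial cost per set. For each $A$ there are at most $2^kB$ choices of $f$. This proves (a).

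For (b), let $b$ attain $\omega(L/r)$, and apply (7) to the coefficient vectors $0$ and $b/C$. ∎

## 3. Examples

In this section, we evaluate the bounds for three kinds of design, with $r>4$.

**Example 1.** Consider a one-way layout with $p$ treatments and $b$ replicates, so that $n=pb$. Scale each column to norm $\sqrt n$. Then

$$D_*(\tau)\asymp b\log\{1+n\tau^2/(b\sigma^2)\}.$$

For bounded $b$, the guarantee in Remark 2 allows $p$ to grow only polynomially in $n\tau^2/\sigma^2$, whatever method is used. Once $b$ is a large multiple of $\log p$, the Gaussian condition $n\tau^2\gtrsim\sigma^2\log p$ suffices.

Penalized least squares does not share this improvement. Take one true coefficient equal to $\tau$. Let the errors be i.i.d., equal to $\pm\sigma n^{1/r}$ with probability $1/(2n)$ each and 0 otherwise. As $p\to\infty$, with probability tending to $e^{-1}$, exactly one error is nonzero and it belongs to an irrelevant treatment. The oracle estimator is then stationary for the SCAD criterion only if $\sigma n^{1/r}/\sqrt{nb}\le\lambda\le\tau$. This forces $n\tau^2\ge\sigma^2n^{2/r}/b$.

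**Example 2.** Fix $\kappa\in(0,1)$. Suppose that every $\Delta$ with at most $2q$ nonzero groups satisfies $|(X\Delta)_i|\ge\kappa\|\Delta\|$ on at least $\kappa n$ rows. Then $D_l(\tau)\ge\frac12\kappa n\,\phi(\kappa\sqrt l\,\tau/\sigma)$, and so

$$D_*(\tau)\gtrsim\min\{n\tau^2/\sigma^2,\ n/q\}.$$

Hence $n\tau^2\gtrsim\sigma^2(d+\log p)$ and $n\gtrsim q(d+\log p)$ suffice to recover the oracle estimator with probability at least $1-1/p$. The number of groups may grow exponentially, and the entries of $X$ need not be bounded.

**Example 3.** Suppose that, after any set of at most $6L/s$ rows is deleted, $a^{\mathrm T}\beta$ remains estimable. Suppose also that its least squares estimate then has variance at most $v^2$ under errors of unit variance.

If $\Psi(u)\le x$, at most $6x$ entries of $u$ exceed 1 in modulus, and the others have sum of squares at most $6x$. Thus $\omega(L/s)\le v\sqrt{6L/s}$. Theorem 4 gives an error of order $\sigma v\sqrt L$ with probability at least $1-e^{-L}$. The number of deleted rows depends on the confidence level and not on the number of columns, which may be proportional to $n$.

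## 4. Conclusion

For independent centred errors with a known bound on more than four moments, the function $\Psi$ controls testing, group selection and the estimation of contrasts on every fixed design. Nuisance parameters lower the two-point factor $r$ to $r-4$ in the worst case, apart from an arbitrarily small loss and a constant factor in the signal. Under the criterion of Remark 2, the quantity $D_*$ decides whether the number of groups may grow polynomially or exponentially.

Some questions remain open. The selector in Theorem 3(a) uses $q$ and $\tau$ and compares all pairs of supports, so it is not computationally efficient. The selection bounds differ by the factor $(e^dp)^l$, so they do not locate the threshold for consistency when the error probability tends to zero slowly. We have also not treated the endpoint $s=r-4$ or adaptation to unknown $r$ and $\sigma$.
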